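# ONE RATIO FOR HIDDEN ASSIGNMENTS: A SHORT PROOF OF THE MINIMAX RATE IN POOLED CATE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to calibrate noisy pooled treatment reports at the optimal rate? Anonymous (2026) showed that the minimax risk for the conditional average treatment effect (CATE) has order $G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2}$, given $G$ pools, $m$ validated pools, and propensity variance at least $\sigma_0$. Here $G^{-\alpha}$ is the usual regression rate. We give a short, self-contained proof under the same assumptions and with the same uniformity. Validation, propensity variation, and outcomes each supply a linear equation for one channel factor. The three equations can be added without estimated weights, so calibration reduces to one clipped ratio. Its analysis uses only means and variances. The argument needs no grid search, nonlinear inversion, pilot normalization, qualification check, or concentration inequality.

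## 1. INTRODUCTION

Treatment effects can be learned even when nobody's treatment is recorded. In the experiment of Anonymous (2026), each pool releases its members' covariates and outcomes, together with one noisy bit reporting whether any member was treated. The error rates of this bit are unknown, and its true value is revealed for $m$ of the $G$ pools. That paper's main theorem is

$$\inf_{\widehat\tau}\sup_{P\in\mathcal P(\sigma_0)}R_P(\widehat\tau)\asymp G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2},\qquad \alpha=\frac{2\beta}{2\beta+d},$$

where $\beta$ is the smoothness of the CATE and $d$ is the covariate dimension. Can this rate be reached by an elementary argument?

Most of the original proof concerns the upper bound. It constructs statistics with means $bt$ and $bt^2$, where $b$ is a channel factor and $t$ is an effect coefficient along a normalized pilot direction. It then fits $(b,t)$ jointly. The moment map is singular at $t=0$, and both the normalization and one weight in the fit are random. Each of these features requires its own analysis.

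Two observations remove this work. First, $t$ need not be estimated. The product of two independent copies of the first statistic has mean $(bt)^2=b\cdot bt^2$, which gives a linear equation for $b$. Second, the pilot need not be normalized. Without normalization, this equation already has the right weight relative to the equations from validation and propensity variation. We add the three equations and solve for $b$.

For the lower bound, we keep the original hard instances up to parametrization and shorten their verification. Appendix A contains the entire proof and invokes no result of the original paper.

## 2. OBSERVATION MODEL AND RISK

Fix integers $k\ge2$ and $d\ge1$, and constants $B,L_\tau>0$, $0<\eta\le1/2$, $0<\kappa<1/3$, and $0<\beta\le1$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend on these inputs alone.

The study has $kG$ iid individuals, arranged in $G$ pools of size $k$. An individual has covariates $X\in[0,1]^d$ with arbitrary law $P_X$, and potential outcomes $|Y(0)|,|Y(1)|\le B$. Given $X$, the assignment $A$ is Bernoulli$(e(X))$ and independent of the potential outcomes. The outcome is $Y=Y(A)$. The measurable propensity $e$ takes values in $[\eta,1-\eta]$ and is supplied to the estimator.

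A pool has status $T=\max_iA_i$ and report $S\in\{0,1\}$. Given all individual variables, reports are independent across pools. A report equals one with probability $s$ if $T=1$, and with probability $1-z$ if $T=0$. The unknown channel satisfies

$$\kappa\le s,z\le1-\kappa,\qquad c:=s+z-1\ge\kappa.$$

The data consist of every $(X,Y)$ with its pool, every $S$, and the statuses $T$ of $m$ validated pools. The validated set is observed, uniformly chosen, and independent of everything else. Estimators may use external randomization.

The CATE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ satisfies $|\tau(x)-\tau(x')|\le L_\tau|x-x'|^\beta$. No other function is assumed smooth. With $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ taken in $L^2(P_X)$, the risk is

$$R_P(\widehat\tau)=\mathbb E_P\|\widehat\tau-\tau\|^2.$$

The class $\mathcal P(\sigma_0)$ contains all such models with $\sigma:=\operatorname{Var}e(X)\ge\sigma_0$, where $0\le\sigma_0\le\min\{1/16,(1/2-\eta)^2\}$.

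## 3. THE MINIMAX RATE FROM ONE RATIO

### 3.1 The risk law

**Proposition 1 (Minimax risk; Anonymous, 2026).** *Uniformly over $G\ge1$, $0\le m\le G$, and admissible $\sigma_0$,*

$$\inf_{\widehat\tau}\sup_{P\in\mathcal P(\sigma_0)}R_P(\widehat\tau)\asymp G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2}.\tag{1}$$

*One estimator attains the upper bound without receiving $\sigma$ or $\sigma_0$. It uses only $(X,T,S)$ from a reserved set of validated pools and only $(X,Y,S)$ from the other pools.*

### 3.2 A closed-form estimator

Write $\bar e=\mathbb Ee(X)$, $\rho=1-\bar e$, and

$$b=c\rho^{k-1},\qquad b_\star=\kappa\eta^{k-1},\qquad W=\frac{Y}{e(X)\{1-e(X)\}},\qquad H=\frac{B}{\eta(1-\eta)}.$$

Then $b_\star\le b\le1$ and $|W|\le H$.

**Allocation.** Return zero if $G<8$. Otherwise, let $n=\lfloor G/8\rfloor$ and $\ell=\min\{n,\lfloor m/2\rfloor\}$. Using indices only, form a reserve of $\ell$ pairs of validated pools. From the remaining pools, form three folds of $n$ pairs each. All pairs are disjoint, which is possible because $2\ell+6n\le G$.

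Within a pair, a prime marks the second pool and a subscript marks a member. For a function $Z$ of $(X,Y)$, put $\Delta_iZ=Z_i-Z_i'$. For example, $\Delta_1e=e(X_1)-e(X_1')$.

**Regression.** Partition $[0,1]^d$ into $J=j^d$ equal cubes, where $j=\lceil G^{1/(2\beta+d)}\rceil$. On fold 1, compute the histogram regressions on $X_1$ of two responses:

$$F\ \text{ from }\ W_1(S-S'),\qquad M\ \text{ from }\ W_1\Delta_1e.$$

A histogram equals the average response in each occupied cell and zero in each empty cell.

**Calibration.** Put $g=WF(X)$. Match each pair in fold 2 with a distinct pair in fold 3, whose variables carry a tilde. Let $N$ be the sum of all numerator terms below, and let $D$ be the sum of all denominator terms.

| Source | Summed over | Numerator term | Denominator term |
|---|---|---|---|
| Validation | $\ell$ reserve pairs | $T(S-S')$ | $T\{1-e(X_1')\}$ |
| Propensity | $n$ pairs of fold 2 | $S\,\Delta_1e$ | $e(X_1)\,\Delta_1e$ |
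| Outcomes | $n$ matches of folds 2 and 3 | $(S\,\Delta_1g)(\widetilde S\,\widetilde\Delta_1g)$ | $-\{1-e(\widetilde X_1)\}\,S\,\Delta_1g\,\Delta_2g$ |

The estimator is

$$\widehat b=\operatorname{clip}(N/D,[b_\star,1]),\qquad \widehat\tau=F/\widehat b-M,\tag{2}$$

where clipping takes the nearest point of the interval, and $\widehat b=1$ if $D=0$.

### 3.3 Why the three equations can be added

Given fold 1, the numerator in each row has mean $b$ times that of the denominator. The denominator means are nonnegative, so the rows cannot cancel.

When $\|F\|$ exceeds twice its estimation error, the rows contribute at least constant multiples of $\ell$, $n\sigma$, and $n\|F\|^4$ to the mean of $D$. Their variances are at most constant multiples of the same three quantities. The mean squared error of $\widehat b$ is therefore $O(1/K)$, where

$$K=1+\ell+n\sigma+n\|F\|^4.$$

This error enters the CATE risk multiplied by $\|F\|^2$. The arithmetic–geometric mean inequality gives

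$$\frac{\|F\|^2}{K}\le\frac{1}{2\sqrt{n(1+\ell+n\sigma)}},\tag{3}$$

which has the order of the calibration term in (1). When $\|F\|$ is at most twice its estimation error, every value of $\widehat b$ in $[b_\star,1]$ is accurate enough.

## 4. WHICH STEPS OF THE ORIGINAL PROOF ARE REMOVED?

Table 1 compares the two arguments. The present upper bound has one case distinction, described in Section 3.3. It treats all values of $m$ and $\sigma$ together, including zero.

*Table 1: Components of the two proofs.*

| Component | Anonymous (2026), Appendix B | Present proof |
|---|---|---|
| Allocation beyond the reserve | Eleven folds of pools | Three folds of pairs |
| Preliminary scalar estimates | Sensitivity, specificity, report mean, propensity mean and variance, pilot norm | None |
| Pilot | Normalized and subject to a qualification check | Used as fitted |
| Channel fit | Randomly weighted objective on a two-dimensional grid | One division |
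| Inversion | Quartic and calibrated bounds in several regimes | Lemma A.1 |
| Random denominators | Bernstein bounds and exceptional events | Clipping and second moments |
| Lower-bound divergences | Exact unvalidated distance, four validated atoms, separate full-label bound | A termwise derivative bound and one complete-record bound |

## 5. WHICH EFFECTS INCUR THE CALIBRATION COST?

Inequality (3) takes the worst case over the size of the effect. Stopping before that step gives a finer guarantee.

**Corollary 2 (Dependence on effect size).** *For every model in Section 2, the estimator (2) satisfies*

$$R_P(\widehat\tau)\lesssim G^{-\alpha}+\frac{\|\tau\|^2}{1+m+G\sigma+G\|\tau\|^4}.$$

The second term can exceed $G^{-\alpha}$ only if $G^{-\alpha}<\|\tau\|^2<G^{\alpha-1}$. Outside this window, the estimator attains the regression rate even with constant propensity and no validation.

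## 6. RELATED WORK

The closest work is Anonymous (2026), which contains the only earlier proof of Proposition 1 known to us. We take several ideas from it: the sign-outcome family, the joint effect–channel perturbation, the hypercube bumps, the shared histogram partition, and the use of a pilot direction. The first- and second-order report identities, and their application to the propensity, are also due to that paper. All are derived afresh below. Our contribution is the unnormalized linear calibration equation, its analysis, and the shorter divergence calculation.

Dividing summed numerators by summed denominators to estimate a common ratio is the device of Mantel and Haenszel (1959). Scaling an equation so that its slope matches its variance is the weighting principle of optimal estimating functions (Godambe, 1960). Fitting an instrument on a separate sample appears in Angrist and Krueger (1995). For hidden Markov models near nonidentifiability, Abraham et al. (2023) combine an independent preliminary direction with a truncated moment ratio. Their direction has unit norm, and their analysis uses concentration inequalities.

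Higher moments identify misclassified-regressor models in Chen et al. (2008). Balanov et al. (2026) relate moment order to sample complexity in parametric weak-signal models. Kennedy et al. (2024) and Liu and Neykov (2026) obtain CATE minimax rates when individual treatments are observed. These results concern other experiments and are not used here. The histogram calculation and the testing arguments of Le Cam and Assouad are classical (Györfi et al., 2002; Tsybakov, 2009).

## 7. DISCUSSION

The same quantity drives both halves of the proof. For an effect of size $\theta$, the lower bound shows that information about the channel is at most of order $1+m+G\sigma+G\theta^4$. The three rows of the estimator collect its three nonconstant terms. Because the lower bound uses complete records for validated pools, (1) also holds if validation reveals every assignment in those pools.

The results concern rates at fixed pool size, overlap, and channel bounds. We have not optimized constants. Anonymous (2026) reports poor finite-budget performance for the original construction, and we make no claim about the numerical performance of (2).

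## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been independently refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

Section 3.2 specifies the estimator, and Appendices A and B prove both results. No step relies on numerical computation.

**Appendix organization.** Appendix A proves Proposition 1, with the lower bound in P2–P3 and the upper bound in P4–P7. Appendix B proves Corollary 2 and is not needed for Proposition 1.

## APPENDIX A: ONE CLIPPED RATIO ATTAINS THE MINIMAX RATE

### P1. Conventions and a testing inequality

Condition throughout on the validation indices and any external randomization. Their laws do not depend on the model, and the underlying pools remain iid. The reporting mechanism gives

$$\mathbb E[S\mid\text{all individual variables}]=s-c\prod_{i=1}^k(1-A_i).\tag{A1}$$

We use three textbook facts about Kullback–Leibler divergence. The divergence of a joint law is the marginal divergence plus the expected conditional divergence. Applying a fixed function to the data cannot increase it. Finally, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ by Pinsker's inequality. From $\log x\le x-1$ we also have

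$$\mathrm{KL}\{\mathrm{Bernoulli}(p),\mathrm{Bernoulli}(q)\}\le\frac{(p-q)^2}{q(1-q)}.\tag{A2}$$

Consider two models with the same $P_X$ and $e$, CATEs $\tau_0,\tau_1$, and data laws satisfying $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le1/2$. Let $\|\cdot\|_Q$ be the $L^2(P_X)$ norm restricted to a set $Q$. Every estimator satisfies

$$\mathbb E_0\|\widehat\tau-\tau_0\|_Q^2+\mathbb E_1\|\widehat\tau-\tau_1\|_Q^2\ge\tfrac14\|\tau_0-\tau_1\|_Q^2.\tag{A3}$$

Indeed, the two losses always sum to at least $\|\tau_0-\tau_1\|_Q^2/2$. Integrate this against $\min(d\mathbb P_0,d\mathbb P_1)$, whose mass is $1-\mathrm{TV}\ge1/2$.

### P2. One cancellation gives the calibration lower bound

**The family.** Let $X$ be uniform, and let $\xi(x)=\pm1$ on two halves of the cube. Set $\delta=\sqrt{\sigma_0}\le1/4$ and $e=1/2+\delta\xi$. This propensity lies in $[\eta,1-\eta]$ and has variance $\sigma_0$.

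Let $R$ be a uniform sign independent of $X$. For a function $t$ with $|t|\le1/8$ and a number $0\le h\le1-3\kappa$, define the model $P_{t,h}$ by

$$Y=BR,\qquad \Pr(A=1\mid X,R)=e(X)+t(X)R,$$

$$3s=2+2^{-k}h,\qquad 3z=2+(1-2^{-k})h.$$

The channel is admissible, since $s,z\in[2/3,1-\kappa]$ and $3c=1+h$. Also $\Pr(A=1\mid X)=e(X)$. To realize this law causally, draw each $Y(a)$ from the law of $Y$ given $(X,A=a)$, independently of $A$ given $X$. The CATE is

$$\tau=\frac{\operatorname{Cov}(A,Y\mid X)}{e(1-e)}=\lambda t,\qquad \lambda=\frac{B}{1/4-\sigma_0}\in[4B,\,16B/3].$$

**Complete records.** Suppose a pool reveals every $(X_i,R_i,A_i)$ and $S$. The law of the $(X_i,R_i)$ is the same throughout the family. The conditional assignment probabilities lie in $[1/8,7/8]$, and the conditional report probabilities lie in $[\kappa,1-\kappa]$. The chain rule and (A2) give

$$\mathrm{KL}_{\text{one pool}}(P_{t,h},P_{t',h'})\lesssim\|t-t'\|^2+(h-h')^2.\tag{A4}$$

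Validated and unvalidated records are functions of the complete record, so (A4) holds for both.

**Unvalidated records.** Fix $0<\theta\le1/8$ and take the constant function $t_h=\theta/(1+h)$. Let $p_h$ be the probability under $P_{t_h,h}$ that $S=1$, given the pool's covariates and outcomes. By (A1),

$$3p_h=2+2^{-k}h-(1+h)\prod_{i=1}^k\Big(\frac12-\delta\xi(X_i)-\frac{\theta R_i}{1+h}\Big).$$

The product, multiplied by $1+h$, expands into $3^k$ terms of the form

$$\pm\,2^{-(k-u-v)}\,\delta^u\theta^v(1+h)^{1-v},\qquad u,v\ge0,\quad u+v\le k.$$

The term with $(u,v)=(0,0)$ is $2^{-k}(1+h)$, and its dependence on $h$ cancels against $2^{-k}h$. Terms with $(u,v)=(0,1)$ do not depend on $h$. Every other term has $u\ge1$ or $v\ge2$, so its derivative in $h$ is at most $k(\delta+\theta^2)$ in absolute value. Hence

$$|p_h-p_0|\le k3^{k-1}h(\delta+\theta^2).$$

Since $p_h\in[\kappa,1-\kappa]$, (A2) bounds the divergence of an unvalidated pool by a constant times $h^2(\sigma_0+\theta^4)$.

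**The two points.** Apply (A4) to the validated pools, using $|t_h-t_0|\le h$. Summing over pools gives

$$\mathrm{KL}_{\text{all data}}(P_{t_0,0},P_{t_h,h})\lesssim h^2(m+G\sigma_0+G\theta^4).$$

Put $I=1+m+G\sigma_0$, so that $1\le I\le3G$, and choose

$$\theta=\tfrac18\{I/(3G)\}^{1/4},\qquad h=\epsilon I^{-1/2}.$$

For a sufficiently small fixed $\epsilon\in(0,1-3\kappa]$, the divergence is at most $1/2$. Both CATEs are constant, so both models belong to $\mathcal P(\sigma_0)$. The CATEs differ by $\lambda\theta h/(1+h)\ge2B\theta h$. By (A3) with $Q=[0,1]^d$, the minimax risk is $\gtrsim\theta^2h^2\asymp(GI)^{-1/2}$.

### P3. The same family gives the regression lower bound

Take $h=0$ and the $j^d$ cubes of Section 3.2, with $j=\lceil G^{1/(2\beta+d)}\rceil$ for every $G\ge1$. For each cube $Q$, put $\psi_Q(x)=\operatorname{dist}(x,\mathbb R^d\setminus Q)^\beta$. This function is bounded by one, vanishes outside $Q$, and is $\beta$-Hölder with constant one. By scaling, $\|\psi_Q\|^2\asymp j^{-2\beta-d}\asymp1/G$.

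For signs $\omega_Q$, let $t_\omega=\epsilon'\sum_Q\omega_Q\psi_Q$. At most two bumps contribute to $t_\omega(x)-t_\omega(x')$, so $t_\omega$ has Hölder constant at most $2\epsilon'$. By (A4), two models that differ in one sign have full-data divergence $\lesssim G\epsilon'^2\|\psi_Q\|^2\lesssim\epsilon'^2$.

Fix $\epsilon'\le\min\{1/8,\,3L_\tau/(32B)\}$ small enough that this divergence is at most $1/2$. All models $P_{t_\omega,0}$ then belong to $\mathcal P(\sigma_0)$. For each $Q$, pair the sign vectors that differ only at $Q$ and apply (A3). Summing over cubes shows that the risk, averaged over $\omega$, is at least

$$\tfrac18\sum_Q\|2\lambda\epsilon'\psi_Q\|^2\asymp j^{-2\beta}\asymp G^{-\alpha}.$$

The larger of the bounds in P2 and P3 is at least half their sum. This proves the lower bound in (1).

### P4. Two histograms reduce the problem to estimating $b$

For $G<8$, the zero estimator has risk at most $4B^2\lesssim G^{-\alpha}$. Assume $G\ge8$ from now on. Then

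$$n\ge G/16,\qquad 1+\ell\ge(1+m)/8,\tag{A5}$$

where the second inequality uses $1+n\ge(1+G)/8$ and $1+\lfloor m/2\rfloor\ge(1+m)/2$.

Define $f(X)=\mathbb E[W(A-\bar e)\mid X]$. Averaging (A1) over the other members gives $\mathbb E[S-S'\mid X_1,Y_1,A_1]=b(A_1-\bar e)$. Randomization gives $\mathbb E[W\{A-e(X)\}\mid X]=\tau(X)$. Therefore

$$\mathbb E[W_1(S-S')\mid X_1]=bf(X_1),\qquad \mathbb E[W_1\Delta_1e\mid X_1]=(f-\tau)(X_1).$$

Both responses are bounded by $H$ in absolute value.

Let $\Pi$ be the orthogonal projection in $L^2(P_X)$ onto cellwise constant functions. Consider a cell of mass $p>0$, with sample count $\nu\sim\mathrm{Bin}(n,p)$. Given $\nu$, either histogram estimates its population cell mean with mean squared error at most $H^2/\max(\nu,1)\le2H^2/(\nu+1)$. Moreover,

$$p\,\mathbb E\frac1{\nu+1}=p\int_0^1(1-p+pu)^n\,du\le\frac1{n+1}.$$

Summing over cells bounds each histogram's expected squared error about its projected target by $2H^2J/(n+1)\lesssim G^{-\alpha}$. Hölder continuity gives $\|\Pi\tau-\tau\|\le L_\tau(\sqrt d/j)^\beta$. Writing $\mathcal E=\|F-b\Pi f\|$, we obtain

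$$\mathbb E\mathcal E^2+\mathbb E\|M-\Pi(f-\tau)\|^2+\|\Pi\tau-\tau\|^2\lesssim G^{-\alpha}.\tag{A6}$$

Now decompose

$$\widehat\tau-\tau=F\Big(\frac1{\widehat b}-\frac1b\Big)+\frac{F-b\Pi f}{b}-\{M-\Pi(f-\tau)\}+(\Pi\tau-\tau).$$

Since $b,\widehat b\ge b_\star$, it follows that

$$R_P(\widehat\tau)\lesssim G^{-\alpha}+\mathbb E\big[\|F\|^2(\widehat b-b)^2\big].\tag{A7}$$

### P5. The three sources share one ratio

Let $Z$ be a bounded function of $(X,Y)$. Within a pair, the vectors $(A_i,\Delta_iZ)$ are independent across $i$, and

$$\mathbb E\Delta_iZ=0,\qquad \mathbb E(1-A_i)=\rho,\qquad \mathbb E[(1-A_i)\Delta_iZ]=-\operatorname{Cov}(A,Z).$$

Multiply (A1) by $\Delta_1Z$ or by $\Delta_1Z\,\Delta_2Z$, and factor the expectation over $i$. This gives

$$\mathbb E[S\Delta_1Z]=b\operatorname{Cov}(A,Z),\qquad -\rho\,\mathbb E[S\Delta_1Z\,\Delta_2Z]=b\operatorname{Cov}(A,Z)^2.\tag{A8}$$

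Write $\mathbb E_F$ and $\operatorname{Var}_F$ for moments conditional on fold 1. This conditioning fixes $F$ and leaves the other pairs independent with their original law. We treat the rows of Section 3.2 in turn.

**Validation.** We have $\mathbb ET=1-\rho^k$, $\mathbb E[TS]=s\,\mathbb ET$, and $\mathbb ES'=s-b\rho$. The numerator and denominator terms therefore have means $b\rho(1-\rho^k)$ and $\rho(1-\rho^k)$. Both terms are bounded by one in absolute value.

**Propensity.** Since $\operatorname{Cov}(A,e(X))=\sigma$, the numerator term has mean $b\sigma$ by (A8). The denominator term has mean $\sigma$. Both are bounded in absolute value by $|\Delta_1e|$, whose second moment is $2\sigma$.

**Outcomes.** The definition of $f$ gives $\operatorname{Cov}(A,g)=\langle f,F\rangle$. By (A8) and the independence of folds 2 and 3, the two terms have means $b^2\langle f,F\rangle^2$ and $b\langle f,F\rangle^2$. Each is bounded in absolute value by a product of two independent copies of $|\Delta_1g|$. Since $\mathbb E_F(\Delta_1g)^2\le2H^2\|F\|^2$, each has second moment at most $4H^4\|F\|^4$.

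Terms within a row are independent. The variance of a sum of three variables is at most three times the sum of their variances, whatever their dependence. With $K=1+\ell+n\sigma+n\|F\|^4$, we conclude that

$$\begin{gathered}\mathbb E_FN=b\,\mathbb E_FD,\qquad \mathbb E_FD=\ell\rho(1-\rho^k)+n\sigma+nb\langle f,F\rangle^2,\\ 1+\operatorname{Var}_FN+\operatorname{Var}_FD\lesssim K.\end{gathered}\tag{A9}$$

### P6. A clipped ratio needs only second moments

**Lemma A.1 (clipped ratio).** *Let $N,D$ be square-integrable with $\mathbb EN=b\,\mathbb ED$, where $0<b_\star\le b\le1$. Then $\widehat b$ in (2) satisfies*

$$\mathbb E(\widehat b-b)^2\le\frac{6(1+\operatorname{Var}N+\operatorname{Var}D)}{(1+|\mathbb ED|)^2}.$$

*Proof.* Clipping cannot increase the distance to $b$, so

$$|D|\,|\widehat b-b|\le|N-bD|\le|N-\mathbb EN|+|D-\mathbb ED|.$$

This also holds when $D=0$. Using $|\mathbb ED|\le|D|+|D-\mathbb ED|$ and $|\widehat b-b|\le1$, we get

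$$(1+|\mathbb ED|)\,|\widehat b-b|\le1+|N-\mathbb EN|+2|D-\mathbb ED|.$$

Square, apply Cauchy–Schwarz with coefficients $(1,1,2)$, and take expectations. ∎

### P7. From the ratio to CATE risk

We claim that, for every value of fold 1,

$$\|F\|^2\,\mathbb E_F(\widehat b-b)^2\lesssim\mathcal E^2+\|F\|^2/K.\tag{A10}$$

If $\|F\|\le2\mathcal E$, the left side is at most $4\mathcal E^2$. Otherwise, because $F$ is cellwise constant,

$$b\langle f,F\rangle=\langle b\Pi f,F\rangle\ge\|F\|^2-\mathcal E\|F\|\ge\|F\|^2/2.$$

As $b\le1$, this gives $b\langle f,F\rangle^2\ge\|F\|^4/4$. Also $\rho(1-\rho^k)\ge\rho(1-\rho)\ge\eta/2$. Hence (A9) yields $1+\mathbb E_FD\ge\eta K/2$. Applying Lemma A.1 conditionally on fold 1 gives $\mathbb E_F(\widehat b-b)^2\lesssim1/K$, which proves (A10).

Combining (A6), (A7), and (A10) gives

$$R_P(\widehat\tau)\lesssim G^{-\alpha}+\mathbb E\big[\|F\|^2/K\big].\tag{A11}$$

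Finally, $K\ge2\|F\|^2\sqrt{n(1+\ell+n\sigma)}$. By (A5) and $\sigma\ge\sigma_0$,

$$\frac{\|F\|^2}{K}\le\frac1{2\sqrt{n(1+\ell+n\sigma)}}\le\frac{8}{\sqrt{G(1+m+G\sigma_0)}}.$$

This is the upper bound in (1). The estimator uses neither $\sigma$ nor $\sigma_0$, no outcome from the reserve, and no true status outside it. Proposition 1 is proved. ∎

## APPENDIX B: THE SAME ESTIMATOR ADAPTS TO EFFECT SIZE

For $G<8$, Corollary 2 follows from the first line of P4. For $G\ge8$, we bound the last term of (A11).

Since $(f-\tau)(X)=\{e(X)-\bar e\}\,\mathbb E[W\mid X]$, we have $\|f-\tau\|\le H\sqrt\sigma$. As $\Pi$ is a contraction and $b\le1$,

$$\|F-b\tau\|\le\mathcal E+H\sqrt\sigma+\|\Pi\tau-\tau\|.$$

If $\|F\|\le2\|F-b\tau\|$, then $K\ge1+n\sigma$ gives

$$\|F\|^2/K\le12\big(\mathcal E^2+H^2/n+\|\Pi\tau-\tau\|^2\big).$$

By (A5) and (A6), the right side has expectation $\lesssim G^{-\alpha}$.

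Otherwise, the triangle inequality gives $\tfrac23b\|\tau\|\le\|F\|\le2b\|\tau\|$. Using $b_\star\le b\le1$ and (A5),

$$\frac{\|F\|^2}{K}\lesssim\frac{\|\tau\|^2}{1+m+G\sigma+G\|\tau\|^4}.$$

Substituting the two cases into (A11) proves Corollary 2. ∎
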